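# Conditional versus Vanilla Support Points for Density Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional support points reduce a large data set by binning the covariates and keeping response quantiles within each bin. They were designed to improve on vanilla support points, which treat covariates and response alike. We ask whether they do, and find that the asymptotic ranking is the reverse. We consider densities bounded away from zero on a cube, with $d\ge2$ covariates and a log conditional density having $m>(d+3)/2$ bounded derivatives. The downstream method is penalized likelihood with the Sobolev penalty of order $m$, applied to $n$ points obtained from $N\ge n^3$ observations. Over all deterministic choices of a regular grid and of a smoothing parameter in the usual range, we determine the exact worst-case rate of conditional support points in symmetrized Kullback–Leibler distance. It is faster than that of uniform subsampling, but vanilla support points are faster still, by a power of $n$. The reason is that support points on the $p$-dimensional cube integrate at the optimal order for all Sobolev orders from $(p+1)/2$ up to, but excluding, $p/2+1$. The energy distance itself controls only the first of these orders.

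*Keywords:* Data reduction; Density regression; Energy distance; Penalized likelihood estimation; Superconvergence.

## 1 Introduction

Density regression estimates the whole distribution of a response $Y$ given covariates $X\in\mathbb R^d$. Smoothing spline fits (Gu, 1995) are expensive, so it is attractive to replace a large sample by $n$ representative points. Two constructions are based on the energy distance. The vanilla support points of Mak and Joseph (2018) approximate the joint law of $(X,Y)$. The conditional support points of Chen and Zhang (2022) approximate the law of $Y$ within each of $K$ covariate cells.

Chen and Zhang argue that the second construction suits density regression better because it respects the conditional structure, and their simulations agree. For smoothness $m$, their error bound is $n^{-2m/(2m+d+1)}$, the same as for uniform subsampling. It therefore does not tell us whether conditioning helps.

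The known theory of vanilla support points does not decide the question either. In dimension $p=d+1$, Colasanto et al. (2026) showed that the minimal energy distance has order $n^{-1-1/p}$ for regular targets. This gives integration error $n^{-1/2-1/(2p)}$, improving the bound of Mak and Joseph. For differentiable kernels, Chen et al. (2025) proved that stationary points of a kernel discrepancy integrate a fixed function with error of smaller order than the discrepancy, without an explicit gain in rate. On the sphere, Brauchart et al. (2014) raised the question of the largest smoothness for which a given sequence of point sets stays optimal.

Other reductions are tailored to a particular downstream estimator. Turner, Liu and Rigollet (2021) studied coresets for kernel density estimation, Gong, Choi and Dwivedi (2024) studied thinning for mean regression, and Broadbent et al. (2025) compressed conditional mean embeddings. We compare the two kinds of support points, and do not claim that either is best among all reductions.

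Our setting is that of Section 2: positive densities on a cube, $d\ge2$, $m>(d+3)/2$, and $N\ge n^3$. We prove that optimally tuned conditional support points have worst-case error of exact order $n^{-\alpha_C}$, while vanilla support points attain $n^{-\alpha}$ for every $\alpha<\alpha_V$, where
$$
\alpha_C=\frac{4m(d+2)}{2m(2d+1)+2d^2+6d+3},\qquad 
\alpha_V=\frac{2m(d+3)}{(d+1)(2m+d+3)} .
$$
Throughout this range,
$$
\frac{2m}{2m+d+1}<\alpha_C<\alpha_V .
$$
The sharp energy bound alone would give vanilla support points an exponent below $\alpha_C$. The reversal requires improving their integration error for smooth functions to nearly $n^{-1/2-1/p}$. The main obstacle is the boundary of the cube. It cannot be avoided, because normalizing a conditional density involves the whole range of $Y$.

Section 2 defines the two reductions and the estimator. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material that follows.

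## 2 Methodology

Write $\Omega=[0,1]^p$ and $\mu(g)=\int g\,d\mu$. Let $H^t$ be the $L_2$ Sobolev space of order $t$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on the dimension, the smoothness indices and the constant $M$ below.

### 2.1 Support points

Let $\mu$ be a probability measure on $\Omega$, and let $\mu_n$ be the empirical measure of $z_1,\dots,z_n\in\Omega$. With $\nu=\mu_n-\mu$, the energy distance is
$$
E=-\iint|z-z'|\,d\nu(z)\,d\nu(z').
$$
We call the points *exchange-optimal* if $E$ cannot be decreased by moving one $z_i$ to a point of $\operatorname{supp}\mu\cup\{z_1,\dots,z_n\}$. Global minimizers over $\Omega^n$ have this property. When $\mu$ is discrete, so does the output of one-point exchanges among its atoms, with repeats allowed, run until no exchange helps.

Let $P_N$ be the empirical measure of $N$ independent observations of $(X,Y)$. By *vanilla support points* we mean any exchange-optimal set for $\mu=P_N$.

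### 2.2 Conditional support points

We use Algorithm 1 of Chen and Zhang (2022) with equal bins. Split $[0,1]^d$ into $K=h^{-d}\le n$ cubes $B_k$ of side $h$, containing $N_k$ observations. From these counts, choose integers $n_k$ with sum $n$ and $|n_k-nN_k/N|<1$. Write $L=n/K$.

On the line, the energy distance is twice the squared $L_2$ distance between distribution functions. The support points of the responses in $B_k$ are therefore their empirical quantiles at the levels $u_{kj}=(2j-1)/(2n_k)$. We take $y^*_{kj}$ to be the order statistic of rank $\lceil N_ku_{kj}\rceil$. The algorithm pairs it with the covariate $x^*_{kj}$ of the nearest observed response, which is the same observation.

### 2.3 Penalized likelihood estimation

Fix $d\ge2$, $p=d+1$, an integer $m>p/2+1$, and $M\ge1$. Put $Ag(x)=\int_0^1g(x,y)\,dy$. Let $\mathcal F$ consist of the laws on $\Omega$ with density $f_X(x)f_0(y\mid x)$, where
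$$
M^{-1}\le f_X\le M,\qquad f_0=e^{\eta_0}/Ae^{\eta_0},\qquad A\eta_0=0,\qquad \|\eta_0\|_{C^m}\le M .
$$
Let $P_n$ be the empirical measure of the reduced data. The estimator is $\hat f=e^{\hat\eta}/Ae^{\hat\eta}$, where $\hat\eta$ minimizes
$$
-P_n(\eta-\log Ae^\eta)+\tfrac\lambda2J(\eta),\qquad J(\eta)=\int_\Omega|\nabla^m\eta|^2, \tag{2.1}
$$
over $\eta\in H^m(\Omega)$ with $A\eta=0$. If there is no minimizer, every loss is taken to be infinite. A deterministic sequence $\lambda$ is *admissible* if $\lambda\to0$ and $n\lambda^{p/m}\to\infty$. This is the range used by Gu (1995) and by Chen and Zhang (2022).

Our main loss is the symmetrized Kullback–Leibler distance
$$
\mathrm{SKL}=\int_\Omega f_X\,(\hat f-f_0)\log(\hat f/f_0).
$$
We also use the excess continuous ranked probability score (CRPS) at $x$,
$$
D_2^2(x)=\int_0^1\{\hat F(y\mid x)-F_0(y\mid x)\}^2dy .
$$
By Pinsker's inequality, $\mathbb E_XD_2^2(X)\le\mathrm{SKL}$.

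## 3 Theoretical Properties

### 3.1 Integration error of support points

Our first result needs no smoothness of the target, so it applies to empirical measures.

**Theorem 1.** *Let $p\ge2$ and $(p+1)/2\le t<p/2+1$. Suppose that every cube of the regular grid of side $1/\lceil n^{1/p}\rceil$ in $\Omega$ has $\mu$-mass between $1/(Mn)$ and $M/n$. Then every exchange-optimal set satisfies*
$$
|\mu_n(g)-\mu(g)|\lesssim n^{-t/p}\|g\|_{H^t(\Omega)}\qquad\text{for all }g\in H^t(\Omega).
$$

When $\mu$ has a density bounded away from zero, no rule with $n$ nodes has worst-case error of smaller order, even with free weights (Bakhvalov, 1959; Novak, 1988). Thus one point set is order-optimal for all these values of $t$ at once.

### 3.2 Error convergence rate

We next give the exact rate for conditional support points.

**Theorem 2.** *Let $d\ge2$, $m>(d+3)/2$ and $N\ge n^3$, and fit (2.1) to conditional support points.*

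*(i) If $\lambda=n^{-\alpha_C}$ and $K\asymp n\lambda^{(2m+3)/(8m)}$, then $\lambda$ is admissible and $\mathrm{SKL}=O_p(n^{-\alpha_C})$ uniformly over $\mathcal F$.*

*(ii) There is $c>0$ such that, for every deterministic sequence $K\le n$, every admissible $\lambda$, and all large $n$,*
$$
\sup_{\mathcal F}\Pr(\mathrm{SKL}\ge cn^{-\alpha_C})\ge1/2 .
$$

With $b=\lambda^{1/(2m)}$, the rate balances three terms:
$$
b^{2m},\qquad \frac{h^2}{nb^{p+2}},\qquad \frac1{L^4b^3}.
$$
The first is smoothing bias. The second is noise from the coupled covariates, which remain random within their cells. The third is the error of the quantile rule at the two ends of the response range. Refining the partition decreases the second term and increases the third.

**Theorem 3.** *Let $d\ge2$, $m>(d+3)/2$, $N/(n\log n)\to\infty$ and $0<\alpha<\alpha_V$. Fit (2.1) to vanilla support points with $\lambda=n^{-\alpha}+N^{-2m/(2m+p)}$. Then $\lambda$ is admissible and, uniformly over $\mathcal F$,*
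$$
\mathrm{SKL}=O_p\big(n^{-\alpha}+N^{-2m/(2m+p)}\big).
$$

When $N\ge n^3$, the second term is negligible. To compare the two theorems, note that
$$
\frac1{\alpha_C}=\frac{2p-1}{2p+2}+\frac p{2m}-\frac1{4m(p+1)},\qquad \frac1{\alpha_V}=\frac p{p+2}+\frac p{2m}. \tag{3.1}
$$
Since $p\ge3$ and $2m>p+2$,
$$
\frac1{\alpha_C}-\frac1{\alpha_V}=\frac1{2p+2}\Big(\frac{p-2}{p+2}-\frac1{2m}\Big)>0 .
$$

| $(d,m)$ | Uniform subsampling | $\alpha_C$ | $\alpha_V$ |
|---|---|---|---|
| $(2,3)$ | 0.667 | 0.906 | 0.909 |
| $(2,6)$ | 0.800 | 1.157 | 1.176 |
| $(4,4)$ | 0.615 | 0.733 | 0.747 |
| $d=2$, $m\to\infty$ | 1 | 1.600 | 1.667 |

*Table 1: Rate exponents. Larger is better.*

### 3.3 Continuous ranked probability score

The upper bounds above also hold for $\mathbb E_XD_2^2(X)$. For the CRPS averaged over the retained covariates, the reversal occurs already at the uniform law, and no choice of $\lambda$ prevents it.

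**Proposition 1.** *Let $d\ge2$, $m>(d+3)/2$ and $N\ge n^3$, and let $(X,Y)$ be uniform on $\Omega$. For conditional support points with any deterministic $K\le n$ and any $\lambda>0$, possibly data-dependent, and for all large $n$,*
$$
\Pr\{P_n(D_2^2)\ge cn^{-1-3/(2d+1)}\}\ge1/2 .
$$
*Vanilla support points with $\lambda=1/\log n$ satisfy $P_n(D_2^2)=O_p(n^{-1-\gamma})$ for every $\gamma<2/(d+1)$.*

The two obstructions in the lower bound balance at $K\asymp n^{3d/(4d+2)}$. For $d=2$ this is $n^{3/5}$, the value used in the simulations of Chen and Zhang.

## 4 Conclusion

For smooth positive densities with at least two covariates and a large original sample, conditional support points improve on uniform subsampling by a power of $n$. Vanilla support points improve on them in turn.

The gap we prove is small and asymptotic, so it does not contradict the finite-sample findings of Chen and Zhang. We have not shown that $\alpha_V$ is sharp. The case $d=1$, densities that vanish, ANOVA penalties, and the marginal and Voronoi variants of the algorithm are not covered.

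## Supplementary Material

### S1 Proof of Theorem 1

Put $a=n^{-1/p}$, $s=(p+1)/2$ and $t=s+\tau$, so that $a/n=a^{2s}$ and $0\le\tau<1/2$. Define the potential
$$
U(z)=-\int|z-z'|\,d\nu(z').
$$
Then $E=\nu(U)=c_p\int|\hat\nu(\xi)|^2|\xi|^{-2s}d\xi$ (Székely and Rizzo, 2013). A distribution $\sigma\in H^{-t}(\mathbb R^p)$ supported in $\Omega$ with zero mass satisfies $|\hat\sigma(\xi)|\lesssim|\xi|\,\|\sigma\|_{H^{-t}}$ for $|\xi|\le1$. Because $\tau<1/2$, it follows that
$$
\int|\hat\sigma(\xi)|^2|\xi|^{-2t}d\xi\asymp\|\sigma\|^2_{H^{-t}} . \tag{S1}
$$
By Sobolev extension, it suffices to prove $\mathcal N:=\|\nu\|_{H^{-t}(\mathbb R^p)}\lesssim a^t$. Since $t>p/2$, we have $\mathcal N\lesssim1$, and we may assume that $n$ is large.

We begin by moving a single point, a familiar device for extremal configurations.

**Lemma 1.** *There is a $(1/n)$-Lipschitz function $\ell$ such that $w=U-\ell$ is nonnegative on $\operatorname{supp}\mu$ and vanishes at every $z_i$. Moreover, $E+\mu(w)\lesssim a^{2s}$.*

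*Proof.* Moving $z_i$ to $z$ changes $E$ by $(2/n)\{U(z)-U(z_i)+|z-z_i|/n\}$. Hence
$$
\ell(z)=\max_i\{U(z_i)-|z-z_i|/n\}
$$
has the stated properties. As $\mu_n(w)=0$, we get $E+\mu(w)=\nu(\ell)$.

Let $\ell_a$ be a mollification of $\ell$ at scale $a$. Then $|\ell-\ell_a|\le a^{2s}$, and $|\nabla^j\ell_a|\lesssim a^{1-j}/n$ for $j\ge1$. Interpolation gives $\|\ell_a-\ell(0)\|_{H^s(\Omega)}\lesssim a^{1-s}/n=a^s$. By (S1) with $\tau=0$, we have $\nu(\ell)\lesssim a^{2s}+a^sE^{1/2}$, and the claim follows. ∎

This settles $\tau=0$, so assume $\tau>0$. The next lemma shows that only the values of $U$ inside $\Omega$ matter. It is a duality argument of Aubin–Nitsche type, with regularity obtained by the domain-variation method of Savaré (1998).

**Lemma 2.** $\mathcal N\lesssim\inf_{c\in\mathbb R}\|U-c\|_{H^{s-\tau}(\Omega)}$.

*Proof.* Let $V$ be the space of zero-mass distributions in $H^{-s}(\mathbb R^p)$ supported in $\Omega$, with $\|\sigma\|^2=c_p\int|\hat\sigma|^2|\xi|^{-2s}$. By (S1), it is a Hilbert space. For $g\in H^s(\mathbb R^p)$, define $Sg\in V$ by $\langle Sg,\sigma'\rangle=\sigma'(g)$ for all $\sigma'\in V$. Then $\|Sg\|\lesssim\|g\|_{H^s}$.

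Let $g\in H^{s+1}$ and $\sigma=Sg$. For $v\in\Omega$ and $0<\delta\le1/2$, the map $Tz=(1-\delta)z+\delta v$ sends $\Omega$ into itself. The image $\sigma_T$ of $\sigma$ lies in $V$, and $\|\sigma_T\|^2=(1-\delta)\|\sigma\|^2$. Therefore
$$
\|\sigma_T-\sigma\|^2\le2\langle\sigma,\sigma-\sigma_T\rangle=2\sigma(g-g\circ T)\lesssim\delta\|g\|_{H^s}\|g\|_{H^{s+1}} .
$$
Compare $v=0$ with a coordinate vector $v=e_i$, and undo the common dilation. This gives
$$
\|\sigma(\cdot-re_i)-\sigma\|^2\lesssim r\|g\|_{H^s}\|g\|_{H^{s+1}},\qquad 0<r\le1 .
$$
Let subscripts $j,l\ge0$ denote dyadic frequency blocks. Taking $r=2^{-l}$ and summing over $i$ yields
$$
\|(Sg_j)_l\|_{H^{-s}}\lesssim\min\{1,2^{(j-l)/2}\}\|g_j\|_{H^s}.
$$
The sequence $2^{k\tau}\min\{1,2^{-k/2}\}$ is summable over $k\in\mathbb Z$. Young's inequality thus gives $\|Sg\|_{H^{-s+\tau}}\lesssim\|g\|_{H^{s+\tau}}$.

Finally, $\nu(g)=\langle Sg,\nu\rangle=(Sg)(U-c)$. The elements of $H^{-s+\tau}(\mathbb R^p)$ supported in $\Omega$ form the dual of $H^{s-\tau}(\Omega)$ (McLean, 2000, Chapter 3). The lemma follows. ∎

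To obtain a local equation we add a dimension when necessary, in the spirit of Caffarelli and Silvestre (2007). Let $p'$ be the odd member of $\{p,p+1\}$, and let $q=(p'+1)/2$. Regard $\mathbb R^p$ as a subspace of $\mathbb R^{p'}$, and define $U$ there by the same formula. The Fourier transform of $-|z|$ gives a constant $c_0>0$ with
$$
(-\Delta)^qU=c_0\nu,\qquad \int_{\mathbb R^{p'}}|\nabla^qU|^2=c_0E .
$$
For $B\subset\mathbb R^{p'}$, set
$$
\Phi(B)=\int_B|\nabla^qU|^2+\int_Bw\,d\mu,\qquad
\Theta(B)=\iint_{B\times B}\frac{|\nabla^{q-1}U(z)-\nabla^{q-1}U(z')|^2}{|z-z'|^{p'+2-2\tau}}\,dz\,dz' .
$$
Lemma 1 gives $\Phi(\mathbb R^{p'})\lesssim a^{2s}$. By Plancherel's theorem, $\Theta(\mathbb R^{p'})$ is a constant times $\int_{\mathbb R^{p'}}|\hat\nu|^2|\xi|^{-p'-1-2\tau}$. Integrating out any extra frequency and using (S1), we get
$$
\Theta(\mathbb R^{p'})\asymp\mathcal N^2 . \tag{S2}
$$

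Below, $B(z,R)$ is a ball in $\mathbb R^{p'}$ and $\theta=2\tau/(2p+1)$. The number $\kappa>0$ is sufficiently small, and **implied constants do not depend on $\kappa$**.

**Lemma 3.** *Let $z\in\Omega$, $a/\kappa\le R\le1$ and $\Phi(B(z,R))\le\kappa(2R)^{2p+1}$.*

*(a) If $\psi$ is smooth on $\mathbb R^p$, is supported within $R/2$ of $z$, and has $|\nabla^j\psi|\lesssim R^{-j}$ for $0\le j\le q$, then*
$$
\|\psi\{U-\ell(z)\}\|^2_{H^{s-\tau}(\Omega)}\lesssim\kappa^{1+\theta}R^{p+2t}.
$$

*(b) If also $\Phi(B(z,R/2))\ge\kappa(R/2)^{2p+1}$, then $\Theta(B(z,R))\gtrsim\kappa R^{p+2t}$.*

*Proof.* Map $B(z,R)$ to the unit ball $\mathbb B$. Let $\Omega'$ be the image of $\Omega\cap B(z,R)$. Let $\mu',\mu_n',\nu'$ be the image measures multiplied by $R^{-p}$. Let $v,w',\ell'$ be the rescaled functions $U-\ell(z)$, $w$, $\ell-\ell(z)$, each multiplied by $R^{-p-1}$. Then $v=w'+\ell'$ on $\Omega'$, and
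$$
\|\nabla^qv\|^2_{L_2(\mathbb B)}+\int_{\mathbb B}w'd\mu'\lesssim\kappa,\qquad |\ell'|\le(a/R)^p\le\kappa^2,\qquad \mu'(\mathbb B)\lesssim1 .
$$
The quantity $\Theta$ computed for $v$ on $\mathbb B$ equals $\Theta'=R^{-p-2t}\Theta(B(z,R))$.

Choose a polynomial $\pi$ of degree below $q$ such that all derivatives of $v-\pi$ of order below $q$ have mean zero on $\mathbb B$. Since $q-\tau>p'/2$, the Poincaré and Sobolev inequalities give
$$
\|v-\pi\|_\infty+\|v-\pi\|_{H^{q-1}}\lesssim\Theta'^{1/2}\lesssim\|v-\pi\|_{H^q}\lesssim\kappa^{1/2}.
$$
Let $\pi_0$ be the restriction of $\pi$ to $\mathbb R^p$, extended to be constant in any extra coordinate. Put $\tilde v=v-\pi+\pi_0$ and $I=\|v\|_{L_1(\Omega')}$. Then $\tilde v=v$ on $\mathbb R^p$, and $\nabla^q\tilde v=\nabla^qv$. The set $\Omega'$ contains a $p$-dimensional cube of fixed size, so the coefficients of $\pi_0$ are $O(I+\Theta'^{1/2})$. Hence
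$$
\|\tilde v\|_{H^q(\mathbb B)}\lesssim\kappa^{1/2}+I,\qquad \|\tilde v\|_{H^{q-1}(\mathbb B)}\lesssim\Theta'^{1/2}+I .
$$

The rescaled grid cubes have side at most $\kappa$, and their $\mu'$-masses are comparable to their volumes. Those meeting $\partial\mathbb B$ have total volume $O(\kappa)$. Since $H^q(\mathbb B)\subset C^{1/2}(\mathbb B)$, comparing cube by cube gives
$$
I\lesssim\int_{\mathbb B}|v|\,d\mu'+\kappa^{1/2}\|\tilde v\|_{H^q}\lesssim\kappa+\kappa^{1/2}I .
$$
Thus $I\lesssim\kappa$ and $\|\tilde v\|_{H^q}\lesssim\kappa^{1/2}$.

(a) Write $g=\psi\{U-\ell(z)\}$. Scaling back, with the trace theorem if $p'>p$, shows that both $\|g\|_{L_1(\Omega)}$ and $\|g\|^2_{H^s(\Omega)}$ are $O(\kappa R^{2p+1})$. Now apply the Gagliardo–Nirenberg inequality $\|g\|_{H^{s-\tau}}\lesssim\|g\|_{L_1}^\theta\|g\|_{H^s}^{1-\theta}$ on $\Omega$, noting that $(2p+1)(1+\theta)=p+2t$.

(b) We use a Caccioppoli-type estimate. Fix $\chi\in C_c^\infty(\mathbb B)$ with $0\le\chi\le1$ and $\chi=1$ on $\mathbb B/2$. Testing $(-\Delta)^qv=c_0\nu'$ with $\chi$ gives $\mu_n'(\chi)\lesssim1$. Testing with $\chi\tilde v$, and using that $w'$ vanishes on the support of $\mu_n'$, gives
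$$
\int\nabla^qv\cdot\nabla^q(\chi\tilde v)+c_0\mu'(\chi w')=c_0\nu'(\chi\ell')\lesssim\kappa^2 .
$$
By the hypothesis of (b) and the Leibniz rule,
$$
\kappa\lesssim\int\chi|\nabla^qv|^2+c_0\mu'(\chi w')\lesssim\kappa^{1/2}(\Theta'^{1/2}+\kappa)+\kappa^2 .
$$
For small $\kappa$, this forces $\Theta'\gtrsim\kappa$. ∎

*Proof of Theorem 1.* We use a stopping radius of Calderón–Zygmund type. For $z\in\Omega$, let
$$
\rho(z)=\max\Big\{\frac a\kappa,\ \sup_{R>0}\Big[\{\Phi(B(z,R))/\kappa\}^{1/(2p+1)}-R\Big]\Big\}.
$$
This function is 1-Lipschitz, and Lemma 3 applies whenever $\rho(z)\le R\le1$. Since $\Phi(\mathbb R^{p'})\to0$, all radii below are at most 1 for fixed $\kappa$ and large $n$.

*Step 1: $\mathcal N$ controls $\rho$.* Suppose $\rho(z)>a/\kappa$. Choose $R_0$ at which the square bracket is at least $\rho(z)/2$, and put $R(z)=2R_0+\rho(z)$. Then $B(z,R(z))$ satisfies both hypotheses of Lemma 3(b).

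By the Vitali covering lemma, there are disjoint balls of this form, with radii $R_j$, whose fivefold enlargements cover $\{\rho>a/\kappa\}$. On the $j$th enlargement, $\rho\le6R_j$. As $\Theta$ is superadditive over disjoint sets, Lemma 3(b) and (S2) yield
$$
\int_\Omega\rho^{2t}\lesssim(a/\kappa)^{2t}+\sum_jR_j^{p+2t}\lesssim(a/\kappa)^{2t}+\mathcal N^2/\kappa . \tag{S3}
$$

*Step 2: $\rho$ controls $\mathcal N$.* Choose centres $\mathbf c_i\in\Omega$, with $\rho_i=\rho(\mathbf c_i)$, such that the balls of radii $\rho_i/20$ are disjoint and those of radii $\rho_i/4$ cover $\Omega$. Intersecting balls of radii $\rho_i/2$ have radii within a factor of 3, so these balls have bounded overlap. They carry functions $\psi_i$ as in Lemma 3(a) that sum to one on $\Omega$. Also, $\sum_i\rho_i^{p+2t}\lesssim\int_\Omega\rho^{2t}$. On $\Omega$, write
$$
U=\tilde\ell+\sum_i\psi_i\{U-\ell(\mathbf c_i)\},\qquad \tilde\ell=\sum_i\psi_i\,\ell(\mathbf c_i).
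$$
For $1\le j\le q$, we have $|\nabla^j\tilde\ell|\lesssim\rho^{1-j}/n\le a^{1-j}/n$. Since $s-\tau\ge1$, interpolation gives $\inf_c\|\tilde\ell-c\|_{H^{s-\tau}(\Omega)}\lesssim a^t$.

For functions with boundedly overlapping supports, squared Sobolev–Slobodeckij norms are subadditive up to a constant, because only boundedly many terms are nonzero at any pair of points. Lemma 2, Lemma 3(a) and (S3) therefore give
$$
\mathcal N^2\lesssim a^{2t}+\kappa^{1+\theta}\int_\Omega\rho^{2t}\lesssim\kappa^{-2t}a^{2t}+\kappa^\theta\mathcal N^2 .
$$
Fix $\kappa$ small enough to absorb the last term. ∎

### S2 Upper bounds for the estimator

Let $b=\lambda^{1/(2m)}\le1$ and $\|g\|_\lambda^2=\|g\|_{L_2}^2+\lambda J(g)$ on $H^m(\Omega)$, with dual norm $\|\cdot\|_*$. The Sobolev inequalities on the cube $\Omega/b$ give, for $0\le t\le m$,
$$
\|g\|_{H^t}\lesssim b^{-t}\|g\|_\lambda,\qquad \|g\|_\infty+b\|\nabla g\|_\infty\lesssim b^{-p/2}\|g\|_\lambda,\qquad \|g^2\|_\lambda\lesssim b^{-p/2}\|g\|_\lambda^2 . \tag{S4}
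$$
The next lemma is a deterministic form of the usual quadratic approximation for penalized likelihood (Gu, 1995).

**Lemma 4.** *Let $\tilde P$ have conditional density $f_0$ and a covariate density bounded above and below by positive constants. Put $\delta=\|P_n-\tilde P\|_*$. If $b^{-p/2}(\delta+b^m)$ is sufficiently small, then $\hat\eta$ exists and*
$$
\mathrm{SKL}+P_n(D_2^2)\lesssim\delta^2+\lambda J(\eta_0).
$$

*Proof.* Let $Ag=0$ and $\|g\|_\infty\le1$. Put $\bar g=A(gf_0)$, so that $\|\bar g\|_\lambda\lesssim\|g\|_\lambda$. Replacing $\eta_0$ by $\eta_0+g$ increases (2.1) by
$$
-P_n(g-\bar g)+P_n\log A(f_0e^{g-\bar g})+\lambda J(\eta_0,g)+\tfrac\lambda2J(g).
$$
The first term is $O(\delta\|g\|_\lambda)$, because $\tilde P(g-\bar g)=0$. The logarithm is at least $cA\{(g-\bar g)^2\}\ge cA(g^2)$. By (S4),
$$
|(P_n-\tilde P)A(g^2)|\lesssim\delta b^{-p/2}\|g\|_\lambda^2 .
$$
The increase is thus at least $c\|g\|_\lambda^2-C\delta_1\|g\|_\lambda$, where $\delta_1=\delta+\{\lambda J(\eta_0)\}^{1/2}$.

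This is positive on a sphere $\|g\|_\lambda=C'\delta_1$, on which $\|g\|_\infty\le1$ by (S4). By convexity and weak compactness, a minimizer exists, and every minimizer lies inside the sphere. For such $g$, we have $\mathrm{SKL}\lesssim\|g\|^2_{L_2}$ and $P_n(D_2^2)\lesssim P_nA(g^2)\lesssim\|g\|_\lambda^2$. ∎

*Proof of Theorem 3.* Choose $t\in[s,p/2+1)$ with $2mt/\{p(m+t)\}\ge\alpha$. By Chernoff's bound, $P_N$ satisfies the mass condition of Theorem 1, with a larger constant, with probability tending to one. For the true law $P$, (S4) gives $\mathbb E\|P_N-P\|_*^2\lesssim1/(Nb^p)$. Theorem 1 and (S4) then yield
$$
\|P_n-P\|_*=O_p\{(a/b)^t+(Nb^p)^{-1/2}\}. \tag{S5}
$$
For the stated $\lambda$, both terms are at most $b^m$. Apply Lemma 4. Admissibility follows from $\alpha_V<m/p$. ∎

For conditional support points, define
$$
b_*=n^{-\alpha_C/(2m)},\qquad L_*=b_*^{-(2m+3)/4},\qquad h_*=(L_*/n)^{1/d}.
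$$
Direct computation from (3.1) gives
$$
h_*=n^{1/2}b_*^{m+p/2+1}\le b_*,\qquad \frac pm<\frac1{\alpha_C}<\frac{5p}{13}. \tag{S6}
$$
The lower bound on $1/\alpha_C$ uses $2m\ge p+3$. For the upper bound, $1/\alpha_C\le53/48$ when $p=3$. When $p\ge4$, we have $m\ge4$ and $1/\alpha_C<1+p/8$.

Let $F_k$ be the distribution function of $Y$ given $X\in B_k$, and put $\omega=n^{-1}\log n$. Let $\mathcal E$ be the event that every $N_k/N$ is within a factor of 2 of $\Pr(X\in B_k)$ and
$$
\max_{k,j}|y^*_{kj}-F_k^{-1}(u_{kj})|\le\omega .
$$
Since $N/K\ge n^2$, the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities give $\Pr(\mathcal E)\to1$, uniformly over $\mathcal F$ and $K\le n$. As $d\ge2$, we have $h_*\ge(L_*/n)^{1/2}$, and so
$$
\omega=o(b_*^{m+p/2+1}). \tag{S7}
$$

From now on we condition on all cell labels and responses, which determine $\mathcal E$. The $x^*_{kj}$ are concomitants of order statistics. They are conditionally independent, each with the law of $X$ given $X\in B_k$ and $Y=y^*_{kj}$ (cf. Bhattacharya, 1974).

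We also need the error of the midpoint rule:
$$
e_l(G):=\frac1l\sum_{j=1}^lG\Big(\frac{2j-1}{2l}\Big)-\int_0^1G=-\frac12\int_0^1\operatorname{dist}(u,\mathbb Z/l)^2\,G''(u)\,du . \tag{S8}
$$
Subtracting the mean of the kernel and integrating by parts gives
$$
|e_l(G)|\lesssim l^{-2}\{|G'(0)|+|G'(1)|\}+l^{-3}\|G'''\|_{L_1}. \tag{S9}
$$

*Proof of Theorem 2(i).* Here $b=b_*$, $L\asymp L_*$ and $h\asymp h_*$. On $\mathcal E$ we have $n_k\asymp L$, so $\tilde P=\sum_k(n_k/n)P(\cdot\mid X\in B_k)$ is as required in Lemma 4. We split $P_n-\tilde P$ into three parts.

First, by conditional independence and (S4), the difference between $P_n$ and its conditional mean has expected squared dual norm $O(n^{-1}h^2b^{-p-2})$. By (S6), this is $O(b^{2m})$.

Second, the conditional mean of $P_n(g)$ is $n^{-1}\sum_{k,j}\gamma_k(y^*_{kj})$, where $\gamma_k(y)=\mathbb E\{g(X,y)\mid X\in B_k,Y=y\}$. The function $\gamma_k$ averages $g(\cdot,y)$ over $B_k$ with a weight having three bounded $y$-derivatives. Replacing $y^*_{kj}$ by $F_k^{-1}(u_{kj})$ therefore costs $O(\omega b^{-p/2-1})\|g\|_\lambda$. By (S7), this is $o(b^m)\|g\|_\lambda$.

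What remains is $\sum_k(n_k/n)\,e_{n_k}(\gamma_k\circ F_k^{-1})$. The first three derivatives of $F_k^{-1}$ are bounded. By (S9), the absolute value of this sum is at most a constant times
$$
L^{-2}\sum_{y\in\{0,1\}}\int(|g|+|\partial_yg|)(x,y)\,dx+L^{-3}\|g\|_{H^3}\lesssim\{L^{-2}b^{-3/2}+(Lb)^{-3}\}\|g\|_\lambda\lesssim b^m\|g\|_\lambda .
$$
Here we used (S4) and the trace inequality $\|\phi(\cdot,y)\|^2_{L_2}\lesssim b^{-1}\|\phi\|^2_{L_2}+b\|\partial_y\phi\|^2_{L_2}$.

Thus $\delta=O_p(b^m)$, and Lemma 4 applies. Admissibility follows from (S6). ∎

### S3 Lower bounds for conditional support points

Take $X$ uniform and independent of $Y$, with $\eta_0=\eta_0(y)$ and $\|\eta_0\|_{C^m}\le1$. The $x^*_{kj}$ are then conditionally independent and uniform in their cells. On $\mathcal E$, every nonzero $n_k$ lies in $[L/4,3L]$.

Put $\zeta=\hat\eta-\eta_0$ and $Z(g)=P_n\{g-A(gf_0)\}$. The first-order condition for (2.1) is
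$$
Z(g)-\lambda J(\eta_0,g)=P_nA\{(\hat f-f_0)g\}+\lambda J(\zeta,g). \tag{S10}
$$
It holds for every $g\in H^m(\Omega)$, because all its terms vanish for functions of $x$ alone. The next lemma bounds its right side without assuming that $\zeta$ is uniformly small. Write $\varepsilon=\mathrm{SKL}^{1/2}$ and $\varepsilon_*=b_*^m$.

**Lemma 5.** *Let $\lambda$ be admissible. With probability tending to one, the following holds whenever $\varepsilon\le\varepsilon_*$. Let $b_*\le\sigma\le1$, and suppose $\lambda J(\phi,g)=\int\phi g^\circ$ for all $\phi\in H^m(\Omega)$. If $g$ and $g^\circ$ are bounded by a fixed constant and vanish for $y>\sigma$, then, uniformly in such $g$ and $\sigma$,*
$$
|Z(g)-\lambda J(\eta_0,g)|\lesssim\sigma^{1/2}\{\varepsilon+o(\varepsilon_*)\}.
$$

*Proof.* Let $1/r=\lceil n^{(4m+1)/(4mp)}\rceil$. Since $4m>d$, the quantity $nr^d$ grows as a power of $n$. By Chernoff's bound, with probability tending to one, every cube of the covariate grid of side $r$ has $P_n$-mass $O(r^d)$. The corresponding bound for larger cubes follows. The rest of the proof is deterministic.

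Let $\Psi(u)\asymp\min(u^2,|u|)$ be the convex Huber function, and let $v=\log(\hat f/f_0)$. Then $\varepsilon^2=\int f_0(e^v-1)v\gtrsim\int\Psi(v)$. Since $\zeta=v-Av$, Jensen's inequality gives $\int\Psi(\zeta)\lesssim\varepsilon^2$. In particular, $\|\zeta\|_{L_1}\lesssim1$.

On a cube $Q\subset\Omega$ of side $\varrho$,
$$
\sup_Q|\zeta|\lesssim\varrho^{-p}\int_Q|\zeta|+\varrho^{m-p/2}\|\nabla^m\zeta\|_{L_2(Q)} . \tag{S11}
$$
Comparing (2.1) at $\hat\eta$ and $\eta_0$, and using Jensen's inequality, gives $\lambda J(\hat\eta)\le\lambda J(\eta_0)+2Z(\zeta)$. Admissibility gives $b\ge n^{-1/(2p)}\ge r$ for large $n$. Sum (S11) with $\varrho\asymp b$ along each column of cubes in the $y$ direction to get
$$
|Z(\zeta)|\le2P_n\big(\sup\nolimits_y|\zeta|\big)\lesssim b^{-1}+b^{m-1/2}J(\zeta)^{1/2}.
$$
Hence $J(\zeta)\lesssim b^{-2m-1}$. By (S6), $r^{2m}J(\zeta)\lesssim n^{-m/p}=o(\varepsilon_*^2)$.

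Let $\zeta^*$ equal $\sup_Q|\zeta|$ on each grid cube $Q$ of side $r$. By (S11) and Jensen's inequality,
$$
\int\Psi(\zeta^*)\lesssim\varepsilon_1^2:=\varepsilon^2+r^{2m}J(\zeta).
$$
Call a column of these cubes bad if $\zeta^*>1$ somewhere in it. The bases of the bad columns have total volume $O(\varepsilon_1^2/r)$. Since $A|\hat f-f_0|\le2$, they contribute $O(\varepsilon_1^2/r)$ to the first term on the right of (S10). On the other columns, $|\hat f-f_0|\lesssim\zeta^*+A\zeta^*$. By the Cauchy–Schwarz inequality, they contribute $O(\sigma^{1/2}\varepsilon_1)$. Similarly,
$$
|\lambda J(\zeta,g)|\lesssim\int_{y\le\sigma}|\zeta|\lesssim\sigma^{1/2}\varepsilon+\varepsilon^2 .
$$
Finally, (S6) and $(2m-1)/(4m+1)\ge5/13$ give $b_*^{m-1/2}=o(r)$. Thus $\varepsilon_1^2/r=o(b_*^{1/2}\varepsilon_*)$. ∎

*Proof of Theorem 2(ii).* Put $\beta=\max\{L^{-4/(2m+3)},\,b,\,b_*\}$. We may assume $\varepsilon\le\varepsilon_*$, since otherwise there is nothing to prove. In each of three cases, we show that $\varepsilon\gtrsim\beta^m\ge\varepsilon_*$ with probability at least $3/4-o(1)$. Fix $\phi\in C_c^\infty(0,1)$ that has integral zero and equals one on some interval.

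*Case 1: $\beta=L^{-4/(2m+3)}$ (end effect).* Take $\eta_0=0$ and $g=G(y/\beta)$. Here $G$ is smooth and convex, $G=0$ on $[7/8,\infty)$, $G''=0$ on $[0,1/8]$, and $G''\ge1$ on $[1/4,3/4]$. Since $g^{(m)}$ has compact support in $(0,1)$ and $b\le\beta$, Lemma 5 applies with $g^\circ=(-1)^m\lambda g^{(2m)}$ and $\sigma=\beta$.

By (S8), the midpoint errors of all cells have the same sign. For each nonzero $n_k$ we have $\beta\ge1/L\ge1/(4n_k)$, so each error has magnitude at least $cL^{-2}/\beta$. With (S7),
$$
|Z(g)|\ge(cL^{-2}-C\omega)/\beta\gtrsim\beta^{m+1/2}.
$$
Lemma 5 gives $\varepsilon\gtrsim\beta^m$.

*Case 2: $\beta=b$ (smoothing bias).* Take $g=\sum_{0\le j<\lfloor1/b\rfloor}\phi(y/b-j)$ and $\eta_0=cb^mg$, with $c$ small. Then $\lambda J(\eta_0,g)\asymp b^m$. In this case $Lb\ge b^{-(2m-1)/4}$, and $g'$ vanishes at both ends. By (S9) and (S7),
$$
|Z(g)|\lesssim(Lb)^{-3}+\omega/b=o(b^m).
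$$
Apply Lemma 5 with $\sigma=1$.

*Case 3: $\beta=b_*$ (coupling noise).* Now $L\ge L_*$, $h\ge h_*$ and $L\beta\to\infty$. Take $\eta_0=0$. Fix $\phi_1\in C_c^\infty((0,1)^d)$ equal to $x_1$ on a subcube. Tile $\Omega$ by cubes $Q$ of side $1/\lceil1/\beta\rceil$, and let $g_Q$ be the copy of $\phi_1(x)\phi(y)$ rescaled to $Q$. Then $Z(g_Q)=P_n(g_Q)$.

Put $\vartheta=\min(1,h/\beta)$. The rescaled $\phi_1$ has squared $L_2$ distance at least $c\beta^d\vartheta^2$ from the functions that are constant on each $B_k$. To see this when $h/\beta$ is small, sum over the cells inside its linear part. Otherwise, use one cell that meets the linear part in a box with all sides of order $\beta$.

On $\mathcal E$, each cell has at least $cL\beta$ responses at which the rescaled $\phi$ equals one. The conditional variance of $Z(g_Q)$ is therefore at least $c\beta^p\vartheta^2/n$. Its centred summands are $O(\vartheta/n)$, and $n\beta^p\to\infty$. By the Berry–Esseen theorem, for small $c'$ and large $n$,
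$$
\Pr\{|Z(g_Q)|\le c'\vartheta(\beta^p/n)^{1/2}\}\le1/8 .
$$
By Markov's inequality, with probability at least $3/4$, at least half of the cubes exceed this threshold. For $g=\sum_Q\operatorname{sign}\{Z(g_Q)\}g_Q$, (S6) then gives
$$
Z(g)\gtrsim\vartheta(n\beta^p)^{-1/2}\ge n^{-1/2}h_*\beta^{-p/2-1}=\beta^m .
$$
Apply Lemma 5 with $g^\circ=\lambda(-\Delta)^mg$ and $\sigma=1$. ∎

*Proof of Proposition 1.* Since $m\ge3$, the penalty terms in (S10) vanish for $g=y^2$ and $g=x_1y$. For either function and every $\lambda$, integration by parts in $y$ gives $Z(g)^2\le4P_n(D_2^2)$. Put $L_0=n^{(d+2)/(4d+2)}$. Then $L_0^{-4}=n^{-1-3/(2d+1)}$ and $\omega=o(L_0^{-2})$.

If $L\le L_0$, then (S8) gives $|Z(y^2)|\ge cL^{-2}-2\omega\gtrsim L_0^{-2}$ on $\mathcal E$.

If $L>L_0$, then $Z(x_1y)=P_n\{x_1(y-1/2)\}$ has conditional variance of order $h^2/n\ge L_0^{-4}$. Its centred summands are $O(h/n)$. By the Berry–Esseen theorem, $|Z(x_1y)|\gtrsim L_0^{-2}$ with probability at least $3/4-o(1)$.

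For vanilla support points, combine (S5) and Lemma 4, with $J(\eta_0)=0$ and $t$ close to $p/2+1$. ∎

## References

Bakhvalov, N. S. (1959). On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta* 4, 3–18.

Bhattacharya, P. K. (1974). Convergence of sample paths of normalized sums of induced order statistics. *Annals of Statistics* 2, 1034–1039.

Brauchart, J. S., E. B. Saff, I. H. Sloan, and R. S. Womersley (2014). QMC designs: optimal order quasi Monte Carlo integration schemes on the sphere. *Mathematics of Computation* 83, 2821–2851.

Broadbent, D., N. Whiteley, R. Allison, and T. Lovett (2025). Conditional distribution compression via the kernel conditional mean embedding. arXiv:2504.10139.

Caffarelli, L. and L. Silvestre (2007). An extension problem related to the fractional Laplacian. *Communications in Partial Differential Equations* 32, 1245–1260.

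Chen, Y. and N. Zhang (2022). Density regression with conditional support points. arXiv:2206.06833.

Chen, Z., T. Karvonen, H. Kanagawa, F.-X. Briol, and C. J. Oates (2025). Stationary MMD points. arXiv:2505.20754.

Colasanto, F., M. Focardi, M. Fornasier, and F. Mattesini (2026). Sharp rates of MMD empirical estimation with power kernels. arXiv:2605.18497.

Gong, A., K. Choi, and R. Dwivedi (2024). Supervised kernel thinning. arXiv:2410.13749.

Gu, C. (1995). Smoothing spline density estimation: conditional distribution. *Statistica Sinica* 5, 709–726.

Mak, S. and V. R. Joseph (2018). Support points. *Annals of Statistics* 46, 2562–2592.

McLean, W. (2000). *Strongly Elliptic Systems and Boundary Integral Equations*. Cambridge University Press.

Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.

Savaré, G. (1998). Regularity results for elliptic equations in Lipschitz domains. *Journal of Functional Analysis* 152, 176–201.

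Székely, G. J. and M. L. Rizzo (2013). Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference* 143, 1249–1272.

Turner, P., J. Liu, and P. Rigollet (2021). A statistical perspective on coreset density estimation. *Proceedings of AISTATS*. arXiv:2011.04907.
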